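# The Cost in Rounds and Random Bits of Approximate Subgradients for Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that see only the values of a 1-Lipschitz convex function on $R^n$, using $T\ge1$ rounds of $N$ simultaneous evaluations and $r$ random bits, are studied. Let $c$ be a small absolute constant. For $N\ge n^2$ and $\log(nN)/n\le\eta\le c$, an $\eta$-subgradient valid on a unit ball can be computed if and only if $r+T\log N$ is at least of order $n\log(1/\eta)$. In particular, every fixed finite-difference formula needs exponentially many points. For large $n$ and $\log(nN)\le cn$, deterministic minimization over the unit ball to accuracy $n^{-1/2}$ is shown to need $\Omega(n^2/\log^2(nN))$ rounds, and so is the computation of one gradient of the Moreau-Yosida regularization to that accuracy. Polynomially many processors therefore improve on the best deterministic sequential minimization method by logarithmic factors at most. The lower bounds hold with exact values, and the algorithms need only approximate ones.

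## 1. Introduction

Let $B$ be the Euclidean unit ball of $R^n$, and let $\mathcal F$ be the class of convex 1-Lipschitz functions $f:R^n\to R$. We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in B,\tag{1}$$

together with the first-order information that bundle methods require. The quasi-Newton bundle method of Mifflin et al. [2] works with the Moreau-Yosida regularization and its gradient,

$$F(x)=\min_{z\in R^n}\{f(z)+(2\lambda)^{-1}\|z-x\|^2\},\qquad G(x)=\lambda^{-1}(x-p(x))\in\partial f(p(x)),\tag{2}$$

where $p(x)$ is the minimizer. Shen et al. [1] adapt that method to approximate values and approximate subgradients, on the ground that these are easier to obtain. One of their examples is a strongly convex composition of a known convex function with a smooth map. Finite differences of the inner map, all taken at once, then give an approximate subgradient.

We ask whether anything similar is possible when only the values of $f$ itself are available. Call $g$ a *local $\eta$-subgradient* of $f$ at $x$ if

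$$f(z)\ge f(x)+\langle g,z-x\rangle-\eta,\quad\forall z\in x+B.\tag{3}$$

The oracle of [1] must supply this inequality for all $z\in R^n$, so lower bounds for (3) apply to it.

A *$(T,N,r)$-method* draws a uniform seed from $\{0,1\}^r$ and runs for $T\ge1$ rounds. In each round it receives the values of $f$ at $N$ points of $R^n$, not necessarily distinct. These points and the final output are arbitrary functions of the seed and of the earlier answers. The method is deterministic if $r=0$. It *solves* a task if it succeeds with probability at least $2/3$ for every $f\in\mathcal F$. Put $\Lambda=\log(nN)$.

Our first result is that, for $N\ge n^2$ and $\Lambda/n\le\eta\le c$, the condition

$$r+T\log N\ \gtrsim\ n\log(1/\eta)\tag{4}$$

is necessary and sufficient, up to absolute constants, for computing a local $\eta$-subgradient. Thus a round of $N$ evaluations is worth only about $\log N$ random bits.

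Our second result is that, at constant $\eta$, this cost must be paid repeatedly during a minimization. If $r\le n$, $\Lambda\le cn$, and $\varepsilon\le c$, then solving (1) to accuracy $\varepsilon$, or computing $G(0)$ to accuracy $\varepsilon$, requires

$$T\ge c\,\frac n\Lambda\,\min\{\varepsilon^{-2},m_*\},\qquad m_*=\max\Big\{\sqrt{\frac n\Lambda},\ \frac n{r+\Lambda}\Big\}.\tag{5}$$

For deterministic minimization with $\Lambda\le cn$ and $\varepsilon\le1/n$ we also prove $T\ge c(n/\Lambda)^2\log(1/\varepsilon)/\log n$.

The closest earlier results count evaluations. Protasov [3] solves (1) deterministically with $O(n^2\log n\log(1/\varepsilon))$ exact values. Kerger [4] proves that deterministic methods need $\Omega(n^2/\log n)$ values at an accuracy of order $n^{-1/2}$, and Zhang et al. [5] obtain a nearly quadratic bound for randomized methods. These bounds say nothing about rounds once $N\ge n^2$. By (5), a nearly quadratic number of deterministic rounds is needed for every polynomial $N$.

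Lower bounds on rounds begin with Nemirovski [6] and include those of Balkanski and Singer [7] and Bubeck et al. [8]; the last is of order $\sqrt n$ up to logarithms. They hold even when subgradients are supplied, and no bound of that kind can exceed $O(n\log(1/\varepsilon))$. With enough randomness, values are as good as subgradients in the parallel model, since Lee et al. [9] obtain an approximate subgradient from one round of finite differences at a random point. Condition (4) tells how much randomness this takes. In two variables, Khan and Yuan [10] construct a subgradient from four fixed directional derivatives.

Several ideas are borrowed. Resisting oracles go back to Nemirovski and Yudin [11]. Passing from the volume of a set of admissible slopes to its width by Urysohn's inequality also appears in [4]. The variational argument in (P5) is a variant of the proof of the Minkowski-type theorem of Aurenhammer et al. [12]. The new step is to use it to answer a whole round, for all seeds at once, so that almost every query keeps a large set of admissible slopes.

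We use the following notation.

(i) $c,c_0,C$ are positive absolute constants, logarithms are natural, and $n\ge8$. A hypothesis $\Lambda\le cn$ with small $c$ forces $n$ to be large.

(ii) $\partial_\eta f(x)$ is the set of $g$ satisfying the inequality in (3) for all $z\in R^n$.

(iii) $\widetilde f$ denotes a computed value, with $f-\delta\le\widetilde f\le f$. All lower bounds have $\delta=0$.

(iv) A function is *polyhedral* if it is a maximum of finitely many affine functions.

Section 2 collects what function values do and do not reveal about subgradients. Section 3 states two algorithms. Section 4 proves the upper and lower bounds.

## 2. The Approximation of a Subgradient

The first four properties are used by the algorithms.

**(P1)** If $f\in\mathcal F$, $w\in\partial f(\hat x)$, $\|\hat x-x\|\le a$, and $\|g-w\|\le b$, then

$$f(z)\ge f(x)+\langle g,z-x\rangle-2a-b\|z-x\|,\quad\forall z\in R^n.$$

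This follows from $f(z)\ge f(\hat x)+\langle w,z-\hat x\rangle$ and $\|w\|\le1$. In particular, (3) holds whenever

$$\|\hat x-x\|\le\eta/4,\qquad\operatorname{dist}(g,\partial f(\hat x))\le\eta/2.\tag{6}$$

**(P2)** If $f$ is strongly convex with modulus $\mu\ge8\eta$, every local $\eta$-subgradient at $x$ belongs to $\partial_\eta f(x)$.

Put $\psi=f-\langle g,\cdot\rangle$. For a unit vector $e$, strong convexity and (3) give $\psi(x+e)\ge2\psi(x+e/2)-\psi(x)+\mu/4\ge\psi(x)$. By convexity, $\psi\ge\psi(x)$ outside $x+B$.

**(P3)** If $n^2\le N\le e^{4n}$, there are a set $D$ of fewer than $N$ unit vectors and a number $\kappa\in(0,1]$ with $\kappa^{-2}\le64n/\log N$ such that $\max_{d\in D}\langle w,d\rangle\ge\kappa\|w\|$ for all $w$.

Let $s=\lfloor(\log N)/4\rfloor$, and split the coordinates into $\lceil n/s\rceil$ blocks of size at most $s$. Let $D$ be the union of $1/2$-nets of the unit spheres of the blocks, each with at most $5^s$ points. Then $|D|\le n5^s<N$. Some block of $w$ has norm at least $\|w\|/\sqrt{\lceil n/s\rceil}$, so $\kappa=1/(2\sqrt{\lceil n/s\rceil})$ works.

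The *stencil* with center $\hat x$ and step $h$ consists of $\hat x$ and the points $\hat x\pm he_i$. It gives vectors $\Delta^+$ and $\Delta^-$ of forward and backward difference quotients. Every $w\in\partial f(\hat x)$ satisfies $\Delta^-\le w\le\Delta^+$ componentwise. We call $\|\Delta^+-\Delta^-\|$ the *gap* of the stencil.

**(P4)** Let $0<\eta\le1/2$, $K=800/\eta^2$, and $h=\eta/(40nK)$. There are $r_0=O(n\log(1/\eta))$ and a map $\sigma\mapsto y_\sigma$ from $\{0,1\}^{r_0}$ to $Z^n$, with $\|hy_\sigma\|\le\eta/4$, having the following property. For every $f\in\mathcal F$ and every $x$, at least two thirds of the strings $\sigma$ give a stencil with center $x+hy_\sigma$, step $h$, and gap at most $\eta/4$.

First let $y$ have independent integer coordinates with law $\pi(k)\propto e^{-|k|/K}$. Fix subgradients $w(y)\in\partial f(x+hy)$, and put $\chi_i=w_i|w_i|$. At the center $x+hy$, convexity gives

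$$0\le\Delta_i^+-\Delta_i^-\le w_i(y+e_i)-w_i(y-e_i).$$

Since $(b-a)^2\le2(b|b|-a|a|)$ for $a\le b$,

$$E(\Delta^+_i-\Delta^-_i)^2\le2E[\chi_i(y+e_i)-\chi_i(y-e_i)]=2E\Big[\chi_i(y)\frac{\pi(y_i-1)-\pi(y_i+1)}{\pi(y_i)}\Big]\le\frac5K\,Ew_i(y)^2.$$

The expected squared gap is thus at most $5/K$, so the gap exceeds $\eta/4$ with probability at most $1/10$.

Next, $E|y_i|=1/\sinh(1/K)\le K$. Hence $Y=\{y\in Z^n:\|y\|_1\le10nK\}$ has probability at least $9/10$, and

$$|Y|\le e^{10n}\Big(\sum_ke^{-|k|/K}\Big)^n\le(3e^{10}K)^n.$$

Take $r_0=\lceil\log_2(10|Y|)\rceil$. Assign $\lfloor2^{r_0}\Pr(y)\rfloor$ strings to each $y\in Y$, and assign the remaining strings to $0$. Rounding loses probability at most $1/10$, so at least $7/10$ of the strings are as required.

We now turn to the information that values leave undetermined.

**(P5)** Let $\nu$ be a probability measure on a compact set $\Omega\subset R^n$, and let $\varphi$ be continuous on $\Omega$. Let finitely many vectors $u_i$ and numbers $\pi_i>0$ be given, with $\sum_i\pi_i<1$. Then there are numbers $a_i$ such that the function

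$$\varphi^+(w)=\max\Big\{\varphi(w),\ \max_i\,(\langle w,u_i\rangle-a_i)\Big\}$$

satisfies

$$\nu\{w:\varphi^+(w)=\langle w,u_i\rangle-a_i\}\ge\pi_i\quad\forall i,\qquad\nu\{\varphi^+>\varphi\}\le\sum_i\pi_i.\tag{7}$$

Consider the continuous function $\Psi(a)=\int\varphi^+d\nu+\sum_i\pi_ia_i$. With $b=\max\{0,\max_i(-a_i)\}$,

$$\Psi(a)\ge\text{const}+\Big(1-\sum_i\pi_i\Big)b+\sum_i\pi_i(a_i+b).$$

So $\Psi$ is coercive and has a minimizer. By dominated convergence, its one-sided derivative in the direction $-e_i$ is the first measure in (7) minus $\pi_i$. Its derivative in the direction $(1,\dots,1)$ is $\sum_i\pi_i-\nu\{\varphi^+>\varphi\}$. Both are nonnegative at the minimizer, which proves (7).

We use (P5) to simulate a method for all $2^r$ seeds at once. If necessary, the method is extended arbitrarily to answer sequences that come from no function in $\mathcal F$.

Let $V$ be a subspace, let $\Omega=-\Omega\subset B\cap V$ be a compact convex set with interior in $V$, and let $\nu$ be normalized Lebesgue measure on $\Omega$. Put $q=e^{-4\Lambda}$ and $\varphi_0=0$. A *stage of $k$ rounds on $\Omega$* proceeds as follows.

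In round $t$, let $\omega_t(u)$ be the fraction of seeds that query a point whose orthogonal projection on $V$ is $u$. Only the finitely many $u$ with $\omega_t(u)>0$ are considered, so $\omega_t(u)\ge2^{-r}$ and $\sum_u\omega_t(u)\le N$. Apply (P5) to $\varphi_{t-1}$ with the weights $q^t\omega_t(u)$. This gives numbers $a_t(u)$ and a convex function $\varphi_t=\varphi_{t-1}^+$. The seeds then receive tentative answers, specified in Section 4, and choose their next queries.

At the end of the stage put $\varphi=\varphi_k$ and

$$A_{t,u}=\{w\in\Omega:\varphi(w)=\langle w,u\rangle-a_t(u)\},\qquad\Omega'=\{w\in\Omega:\varphi(w)=\varphi(-w)=0\}.$$

We call $A_{t,u}$ the *cell* of the queries concerned. By construction,

$$\varphi(w)\ge0,\qquad\langle w,u\rangle-\varphi(w)\le a_t(u),\quad\forall w\in\Omega.\tag{8}$$

It follows that the cells and $\Omega'$ are compact and convex.

**(P6)** Whatever the queries are, the following hold.

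(i) $\nu(\Omega')\ge1/2$, and $a_t(u)\ge|\langle w,u\rangle|$ for all $w\in\Omega'$. In particular, $a_t(u)\ge0$.

(ii) Call a cell *large* if its measure is at least $2^{-r-1}q^k$. The fraction of seeds having a query whose cell is not large is at most $4kNq$.

By (7), for $0\le t\le k$,

$$\nu\{\varphi>\varphi_t\}\le N\sum_{s>t}q^s\le2Nq^{t+1}.\tag{9}$$

For $t=0$ this is at most $1/4$. Symmetry gives $\nu(\Omega')\ge1/2$, and (8) gives the rest of (i).

For (ii), fix $t$. The sets $C_u=\{w\in\Omega:\varphi_t(w)=\langle w,u\rangle-a_t(u)\}$ have measure at least $q^t\omega_t(u)$. Two of them meet only inside a hyperplane of $V$. Moreover, $C_u\setminus A_{t,u}\subset\{\varphi>\varphi_t\}$. If $A_{t,u}$ is not large, then $\nu(C_u\setminus A_{t,u})\ge q^t\omega_t(u)/2$. By (9), the sum of $\omega_t(u)$ over these $u$ is at most $4Nq$. Summing over $t$ proves (ii).

**(P7)** Let $d=\dim V\ge n/2$. There is a random unit vector $z\in V$, taking finitely many values, with the following properties. For every 1-Lipschitz function $\Phi$, with mean $\overline\Phi$ on the unit sphere of $V$,

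$$Ee^{\xi(\Phi(z)-\overline\Phi)}\le e^{2\xi^2/n+1/n}\quad(|\xi|\le n),\qquad\Pr\{\Phi(z)<\overline\Phi-t\}\le2e^{-nt^2/8}\quad(0\le t\le1).\tag{10}$$

If $A\subset B\cap V$ is compact and convex, and $\operatorname{vol}_dA\ge\rho^d\operatorname{vol}_d(B\cap V)$ with $\rho>0$, then

$$\Pr\Big\{\max_{w\in A}\langle w,z\rangle<\rho/2\Big\}\le2e^{-n\rho^2/32}.\tag{11}$$

For the uniform law on the sphere, the expectation in (10) is at most $e^{\xi^2/(2(d-2))}$; see Ledoux [13, Chapter 2]. Here $d-2\ge n/4$. Rounding to a finite $n^{-2}$-net of the sphere costs a factor of at most $e^{1/n}$. The tail bound follows with $\xi=-nt/4$. Urysohn's inequality [14] states that the support function of $A$ has spherical mean at least $\rho$. That function is 1-Lipschitz, so (11) follows.

## 3. Approximate Subgradient Algorithms

Both algorithms receive $x\in R^n$ and $\eta\in(0,1/2]$, and aim at (6). The first is deterministic. It is a direct search with a sufficient-improvement test, as in Kolda et al. [15], but it *maximizes* $f$ minus a quadratic. Near an approximate maximizer, a convex function cannot have a large kink.

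*Parallel Ascent Algorithm (PA Alg):*

*Step 1* (initialization). Take $D$ and $\kappa$ from (P3). Set $h=\kappa/16$, $\hat x=x$, $R=\eta/4$, $\beta=1$, and $g=0$.

*Step 2* (starting a level). Set $y=0$ and define

$$M(y)=\frac{\widetilde f(\hat x+Ry)-R\langle g,y\rangle}{R\beta}-4\|y\|^2.$$

*Step 3* (polling). In one round compute $M(y+hd)$ for all $d\in D$, and also $M(0)$ in the first round of a level. If $M(y+hd)\ge M(y)+h^2$ for some $d$, replace $y$ by $y+hd$, keep its computed value, and repeat Step 3.

*Step 4* (refining). Replace $(\hat x,g,R,\beta)$ by $(\hat x+Ry,\ g+8\beta y,\ Rh^2,\ \beta/2)$. If now $\beta\le\eta/2$, return $g$. Otherwise go to Step 2.

End of PA algorithm.

The second algorithm is a discrete form of the random finite differences of [9].

*Random Stencil Algorithm (RS Alg):*

*Step 1* (initialization). Take $h$, $r_0$, and $y_\sigma$ from (P4). Receive strings $\sigma_1,\dots,\sigma_t\in\{0,1\}^{r_0}$.

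*Step 2* (evaluation). In one round evaluate the $t$ stencils with centers $x+hy_{\sigma_i}$ and step $h$.

*Step 3* (selection). Choose a stencil with the least computed gap. Let $\hat x$ be its center, and return its computed forward differences as $g$.

End of RS algorithm.

## 4. Complexity Analysis

We first prove the two directions of (4), and then treat minimization.

**Theorem 1.** *Let $f\in\mathcal F$ and $0<\eta\le1/2$.*

*(i) If $n^2\le N\le e^{4n}$ and $\delta\le n^{-C\log(1/\eta)}$, the PA algorithm attains (6) in $O(n\log(1/\eta)/\log N)$ rounds of at most $N$ evaluations.*

*(ii) If $\delta\le(\eta/n)^C$, the RS algorithm attains (6) whenever one of its stencils has true gap at most $\eta/4$. With one uniform string it uses one round, $2n+1$ values, and $O(n\log(1/\eta))$ random bits, and it succeeds with probability at least $2/3$.*

*Proof.* (i) We show by induction that, at the start of each level, all subgradients of $f$ on $\hat x+RB$ lie within $\beta$ of $g$. This holds initially. Suppose it holds at some level, and put

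$$\psi(y)=\frac{f(\hat x+Ry)-f(\hat x)-R\langle g,y\rangle}{R\beta}.$$

Then $\psi(0)=0$, and the subgradients of $\psi$ on $B$ have norm at most 1. There are $\lceil\log_2(2/\eta)\rceil$ levels and $h^{-2}=O(n)$, so $\delta\le R\beta h^2$ at every level if $C$ is large. Differences of $M$ therefore agree with differences of $\psi-4\|\cdot\|^2$ to within $h^2$.

An accepted point $y\in B$ satisfies

$$0\le M(y)-M(0)\le\|y\|-4\|y\|^2+h^2\le1/8.$$

Hence $\|y\|\le1/2$, and the next trial points lie in $B$ as well. Each move gains at least $h^2$, so the level takes at most $1+1/(8h^2)=O(n/\log N)$ rounds. When it ends,

$$\psi(y+hd)-\psi(y)\le8h\langle y,d\rangle+6h^2,\quad\forall d\in D.$$

If $\|y'-y\|\le h^2$ and $w\in\partial\psi(y')$, convexity gives $\psi(y+hd)-\psi(y)\ge h\langle w,d\rangle-2h^2$. Thus $\langle w-8y,d\rangle\le8h=\kappa/2$ for all $d\in D$, and (P3) gives $\|w-8y\|\le1/2$. This is the induction hypothesis after Step 4. The balls $\hat x+RB$ are nested, so (6) holds at termination.

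(ii) The computed vectors $\Delta^\pm$ have errors of norm at most $e=\sqrt n\,\delta/h$, and $e\le\eta/20$ if $C$ is large. The selected stencil has true gap at most $\eta/4+4e$. Hence $g$ is within $\eta/4+5e\le\eta/2$ of every subgradient at its center. The last assertion follows from (P4). □

Both algorithms evaluate $f$ only on $x+B$. A convex function that is 1-Lipschitz on this ball agrees there with a member of $\mathcal F$, so Theorem 1 applies to it too. If it is also strongly convex with modulus at least $8\eta$, then (6) gives $g\in\partial_\eta f(x)$ by (P1) and (P2). The pair $(\widetilde f(x)-\eta,\,g)$ is then a valid reply of the oracle of [1] with tolerance $\eta+\delta$.

**Theorem 2.** *There is $c>0$ with the following property. Let $\Lambda/n\le\eta\le c$ and $\mu\in\{0,1\}$, and consider a $(T,N,r)$-method with*

$$r+T\Lambda\le\frac n{20}\log(1/\eta).\tag{12}$$

*Then there is a polyhedral $f\in\mathcal F$ such that the method, run on $f+\frac\mu2\|\cdot\|^2$, returns a local $\eta$-subgradient of this function at $0$ with probability at most $1/10$.*

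*Proof.* The quadratic term is known, so we may regard the method as querying $f$. Run one stage of $T$ rounds on $\Omega=B$, with $V=R^n$, and answer a query $u$ in round $t$ by $a_t(u)$. Each seed $\sigma$ produces an output $g_\sigma$. Note that $T\le n$ by (12), because $\eta\ge1/n$.

Put $\rho=12\sqrt\eta$. For small $c$, (12) gives

$$r+1+4T\Lambda\le\frac n4\log(1/\eta)\le n\log(1/\rho).$$

So the large cells and $\Omega'$ have measure at least $\rho^n$. Also $n\rho^2\ge144\Lambda$.

Draw $z$ as in (P7), and let $H=\{w:\langle w,z\rangle\ge\rho/2\}$. By (11), each large cell misses $H$ with probability at most $2q$, and so does $\Omega'$. Call a seed *exceptional* if one of its cells misses $H$, or if $\|g_\sigma\|\le2$ and $\langle g_\sigma,z\rangle>\rho/4$. By (P6) and (10), the expected fraction of exceptional seeds is at most

$$6nNq+2e^{-n\rho^2/512}\le6n^{-3}+2n^{-1/4}.$$

Since $n$ is large, we can fix $z$ so that this fraction is at most $1/10$ and $\Omega'$ meets $H$.

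Choose one point of $\Omega'\cap H$ and one point of each nonempty set $A_{t,u}\cap H$. Let $W$ be the resulting finite set, and define

$$f(x)=\max_{w\in W}\{\langle w,x\rangle-\varphi(w)\}.$$

Then $f\in\mathcal F$ and $f(0)=0$. By (8), $f(u)=a_t(u)$ whenever $A_{t,u}$ meets $H$. By induction on the rounds, a nonexceptional seed runs on $f$ exactly as in the simulation, and returns $g_\sigma$.

For such a seed, if $\|g_\sigma\|>2$, then (3) fails at the point $g_\sigma/\|g_\sigma\|$. Otherwise, at $x'=-\rho z/4\in B$,

$$f(x')+\frac\mu2\|x'\|^2-\langle g_\sigma,x'\rangle\le-\frac{\rho^2}8+\frac{\rho^2}{32}+\frac{\rho^2}{16}=-\frac{\rho^2}{32}<-\eta.$$

So every nonexceptional seed fails. □

For $N\ge n^2$ we have $\Lambda\le\frac32\log N$, so Theorem 2 gives the necessity of (4). Conversely, if (4) holds with a large constant, one of its two terms suffices for the corresponding part of Theorem 1. Taking $T=1$, $r=0$, and $\eta=c$ shows that a fixed finite-difference formula needs at least $e^{cn}/n$ points, even if it is nonlinear in the values.

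For $\mu=1$ the hard function is a maximum of strongly convex quadratics. It is therefore a composition of the kind considered in [1]. The example there succeeds because the components of the inner map can be evaluated separately.

The next lemma joins several stages. Each stage hides one component of a descent direction.

**Lemma 3.** *There is $c_0>0$ with the following property. Let $r\le n$, $\Lambda\le c_0n$, $k=\lfloor n/\Lambda\rfloor$, and $\rho=e^{-12}$. Let $m$ be an integer with $1\le m\le c_0m_*$, and put $\alpha=\rho/(4\sqrt m)$. For every $(mk,N,r)$-method there are a polyhedral $f\in\mathcal F$ and a unit vector $y$ such that*

*(i) $f(0)\le0$ and $f(y)\le-\alpha$;*

*(ii) for all but a fraction $4/n$ of the seeds, every value of $f$ received by the method is nonnegative.*

*Proof.* Since $m_*\le n/\Lambda$, we have $m\le n/(2\Lambda)$ and $mk\le n^2$.

*Construction.* Start with $V_1=R^n$, $\Omega_1=B$, and an empty set $\mathcal L_1$ of affine functions, called pieces. For $j=1,\dots,m$, run a stage of $k$ rounds on $\Omega_j$. In its round $t$, answer a query $x$ with projection $u$ on $V_j$ by

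$$\max\Big\{a_t(u),\ \max_{\ell\in\mathcal L_j}\ell(x)\Big\}.\tag{13}$$

This is nonnegative by (P6). Let $\varphi^j$ and $\Omega_j'$ be the function and the set obtained at the end of the stage. Then draw $z_j\in V_j$ as in (P7), and make three updates.

(a) Delete from $\mathcal L_j$ each piece whose slope $w$ has $\langle w,z_j\rangle<-\theta$, where $\theta=6\sqrt{\Lambda/n}$.

(b) For each cell of the stage containing a point $w$ with $\langle w,z_j\rangle\ge\rho/2$, choose one such $w$ and add the piece $\langle w,\cdot\rangle-\varphi^j(w)$. The resulting set is $\mathcal L_{j+1}$.

(c) Put $V_{j+1}=V_j\cap z_j^\perp$ and $\Omega_{j+1}=\Omega_j'\cap z_j^\perp$.

This random process has finitely many outcomes, so no question of measurability arises. Let $f$ be the maximum of the pieces in $\mathcal L_{m+1}$.

*Volumes.* Let $d=\dim V_j\ge n/2$, and let $v_j$ be the volume of $\Omega_j$ divided by that of $B\cap V_j$. By Brunn's theorem [14], the central section of a symmetric convex body is the largest among the parallel sections. Hence

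$$\operatorname{vol}_{d-1}\Omega_{j+1}\ge\tfrac12\operatorname{vol}_d\Omega_j'\ge\tfrac14\operatorname{vol}_d\Omega_j.$$

The $d$-dimensional unit ball contains a double cone over its equator, so its volume is at least $2/d$ times that of the $(d-1)$-dimensional ball. Thus $v_{j+1}\ge v_j/(2n)$, and $v_j\ge(2n)^{-m}\ge e^{-n}$.

Relative to $B\cap V_j$, a large cell therefore has volume at least $e^{-n}2^{-r-1}q^k\ge e^{-6n}\ge\rho^d$. For small $c_0$, (11) shows that it fails to produce a piece with conditional probability at most $2q$.

*Consistency.* No piece of $\mathcal L_{m+1}$ exceeds the answer (13) to a query $x$ of stage $j$. A piece from an earlier stage belongs to $\mathcal L_j$. A piece from stage $j$ is covered by (8). A piece from a later stage has slope $w\in\Omega_j'$, so its value is at most $\langle w,x\rangle=\langle w,u\rangle\le a_t(u)$ by (P6).

Assign to each query a piece that attains (13). Use a member of $\mathcal L_j$ if one attains it, and otherwise use the piece produced by the cell of the query, if there is one. The assigned piece is determined before each remaining draw that could delete it. By (10), it is later deleted with probability at most $2me^{-n\theta^2/8}\le nq$.

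Call a seed *faithful* if all its queries have assigned pieces in $\mathcal L_{m+1}$. Such a seed runs on $f$ exactly as in the simulation, and receives only nonnegative values. By (P6) and the two probability bounds above, the expected fraction of other seeds is at most

$$n^2N(4+2+n)q\le2/n.$$

With probability at least $1/2$, this fraction is at most $4/n$. In that case $\mathcal L_{m+1}$ is nonempty and (ii) holds.

*Descent.* The vectors $z_j$ are orthonormal, so $y=-(z_1+\dots+z_m)/\sqrt m$ is a unit vector. A piece $\ell$ from stage $j$ has $\ell(0)\le0$, and its slope $w$ is orthogonal to $z_1,\dots,z_{j-1}$. Hence

$$\ell(y)\le-\frac{\rho/2+S_\ell}{\sqrt m},\qquad S_\ell=\sum_{i>j}\langle w,z_i\rangle.$$

To obtain (i), it suffices that $S_\ell\ge-\rho/4$ for all $\ell\in\mathcal L_{m+1}$.

If $m\le c_0\sqrt{n/\Lambda}$, rule (a) gives $S_\ell\ge-m\theta\ge-6c_0\ge-\rho/4$.

Otherwise $m\le c_0n/(r+\Lambda)$. Apply the first inequality of (10) conditionally to $z_{j+1},\dots,z_m$, with $\Phi=\langle w,\cdot\rangle$ and $\xi=-n\rho/(16m)$. Given the history up to the creation of $\ell$,

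$$\Pr\{S_\ell<-\rho/4\}\le2e^{-n\rho^2/(128m)}.$$

The pieces can be indexed by seed, round, and position within the round, so there are at most $2^rn^2N\le e^{2(r+\Lambda)}$ indices. For small $c_0$, the union bound is at most $1/4$.

In both cases some outcome satisfies (i) and (ii) together. □

**Theorem 4.** *There is $c>0$ with the following property. Let $r\le n$, $\Lambda\le cn$, and $0<\varepsilon\le c$. Suppose a $(T,N,r)$-method solves either of the following tasks, even if only for polyhedral $f\in\mathcal F$:*

*(i) find $x\in B$ with $f(x)\le\min_Bf+\varepsilon$;*

*(ii) for a given $\lambda>0$, find a vector within $\varepsilon$ of $G(0)$.*

*Then (5) holds. In particular, if $r=0$, then $T\ge c\,(n/\Lambda)\min\{\varepsilon^{-2},n/\Lambda\}$.*

*Proof.* Decrease $c_0$ so that $\sqrt{c_0}<\rho/16$, and put $m=\lfloor c_0\min\{\varepsilon^{-2},m_*\}\rfloor$. For small $c$ we have $m\ge1$, and $\alpha>4\varepsilon$. It is enough to prove $T\ge mk$, so suppose $T<mk$.

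For task (i), append rounds that query the output, until there are $mk$ rounds. Apply Lemma 3. For all but a fraction $4/n$ of the seeds, the output has a nonnegative value, while $\min_Bf\le-\alpha<-\varepsilon$. This is a contradiction.

For task (ii), the substitution $f\mapsto\lambda f(\cdot/\lambda)$ reduces the problem to $\lambda=1$. Append rounds that query the origin, and apply Lemma 3. Its two conclusions give $f(0)=0$. Write $g=G(0)$. By (2), $g\in\partial f(-g)$, so

$$-\alpha\ge f(y)\ge f(-g)+\langle g,y+g\rangle\ge-2\|g\|.$$

Hence $\|g\|>2\varepsilon$. The polyhedral function $f^+=\max\{f,0\}$ is minimized at $0$, so the gradient of its regularization vanishes there. The runs on $f$ and $f^+$ coincide for all but a fraction $4/n$ of the seeds, and no output is correct for both. The two success probabilities thus sum to at most $1+4/n<4/3$, a contradiction. □

For deterministic minimization the cost recurs at every scale.

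**Theorem 5.** *There is $c>0$ such that, if $\Lambda\le cn$ and $0<\varepsilon\le1/n$, every $(T,N,0)$-method solving (1) to accuracy $\varepsilon$ on $\mathcal F$ has*

$$T\ge c\,\frac{n^2}{\Lambda^2}\cdot\frac{\log(1/\varepsilon)}{\log n}.$$

*Proof.* Use Lemma 3 with $r=0$ and $m=\lfloor c_0n/\Lambda\rfloor$. There is only one seed, so conclusion (ii) holds for it. Put $s=\alpha/8$.

We claim that, for every deterministic method with $imk$ rounds, there are $f\in\mathcal F$, $\bar y\in2B$, and $v\in[-1,0]$ such that

$$f(0)\le0,\qquad f(\bar y)\le v-s^{2i},\qquad f\ge v\ \text{ at all queries}.\tag{14}$$

For $i=0$ there are no queries, and we take $f\equiv-1$ and $v=0$.

Suppose the claim holds for $i$, and consider a method with $(i+1)mk$ rounds. Its first $mk$ rounds, applied to $f_1=\max\{f_0,\|\cdot\|-2\}$, form a method that queries $f_0$. Fix $f_0$ and $y$ from Lemma 3. Then $f_1(0)\le0$, $f_1(y)\le-8s$, and $f_1(x)\ge\max\{0,\|x\|-2\}$ at these first queries.

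For $f'\in\mathcal F$ with $f'(0)\le0$, put

$$f(x)=\max\big\{f_1(x),\ -4s+s^2f'\big((x-y)/s\big)\big\}.$$

The second entry is at most $s(\|x\|-3)$. Hence $f(0)\le0$, and the answers in the first $mk$ rounds are unchanged. The remaining rounds form a deterministic method that queries $f'$. Choose $f'$, $\bar y'$, and $v'$ by the induction hypothesis, and set

$$\bar y=y+s\bar y'\in2B,\qquad v=-4s+s^2v'\in[-1,0].$$

All answers are at least $v$. At $\bar y$, the second entry is at most $v-s^{2i+2}$, and the first is at most $-6s\le v-s^{2i+2}$. This proves the claim.

Since $n$ is large, $s^2\ge n^{-2}$. If $\varepsilon\le n^{-3}$, take $i=\lfloor\log(1/\varepsilon)/(3\log n)\rfloor\ge1$, so that $s^{2i}/2>\varepsilon$. Suppose $T<imk$. Run the method on $x\mapsto f(2x)/2$, and append rounds that query its output. By (14), its error is at least $s^{2i}/2$ for some $f\in\mathcal F$, a contradiction. Hence $T\ge imk$. The remaining range $n^{-3}<\varepsilon\le1/n$ follows from Theorem 4. □

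The last theorem shows how close these bounds are, and that one sufficiently long seed can serve for a whole minimization.

**Theorem 6.** *Let $0<\varepsilon\le1/2$ and $I=\min\{\varepsilon^{-2},n\log(1/\varepsilon)\}$. Problem (1) can be solved to accuracy $\varepsilon$ on $\mathcal F$*

*(i) deterministically in $O(I\,n\log(1/\varepsilon)/\log N)$ rounds, if $n^2\le N\le e^{4n}$ and $\delta\le n^{-C\log(1/\varepsilon)}$;*

*(ii) in $O(I)$ rounds, with $N=O(n^2\log(1/\varepsilon))$ and $r=O(n\log(1/\varepsilon))$, if $\delta\le(\varepsilon/n)^C$.*

*Proof.* Put $\eta=\varepsilon/8$. Suppose that at every $x\in B$ we can find $g$ with $\|g\|\le2$ and

$$f(z)\ge f(x)+\langle g,z-x\rangle-2\eta,\quad\forall z\in B.\tag{15}$$

Let $x^*$ solve (1). After $\lceil\eta^{-2}\rceil$ steps of the projected subgradient method, the average of $\langle g_i,x_i-x^*\rangle$ is at most $2\eta$. So some iterate has error at most $4\eta$.

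Alternatively, use the center-of-gravity method [11]. If some $g_i=0$, then $x_i$ has error at most $2\eta$. Otherwise each cut removes a fixed fraction of the volume. After $O(n\log(1/\eta))$ steps, some point $z\in(1-\eta)x^*+\eta B$ has been cut off, and at that step (15) gives $f(x_i)\le f(z)+2\eta\le f(x^*)+4\eta$.

In either case, one extra round per step lets us return the iterate with the least computed value. Its error is at most $4\eta+\delta\le\varepsilon$. Thus $O(I)$ uses of (15) suffice, and (i) follows from Theorem 1(i) and (P1).

For (ii) we use the hitting property of expander walks [16, Section 3]. From $r_0+O(t)$ random bits one can generate $t$ strings in $\{0,1\}^{r_0}$ that all miss any fixed set of density at least $2/3$ with probability at most $2^{-t}$.

Let $X$ be an $\eta/4$-net of $B$ with $|X|\le(12/\eta)^n$. Take $t=\lceil\log_2(3|X|)\rceil$, and generate the strings once. By (P4) and a union bound, with probability at least $2/3$, every point of $X$ has a stencil of gap at most $\eta/4$ among its $t$ stencils. Given $x\in B$, run the RS algorithm with these strings at the nearest point of $X$. Theorem 1(ii) and (P1), with $a=b=\eta/2$, give (15) in one round of $(2n+1)t$ evaluations. □

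Under the hypotheses of Theorem 4, if $N\ge n^2$ and $\varepsilon^{-2}\le m_*$, the bounds of Theorems 4(i) and 6(i) differ by a factor $O(\log(1/\varepsilon))$. For fixed small $\varepsilon$ and $N=n^3$, minimization therefore takes $\Theta(n/\log n)$ rounds with at most $n$ random bits, but a number of rounds independent of $n$ with $Cn\log(1/\varepsilon)$ bits. Under the hypotheses of Theorem 5, $N$ processors improve Protasov's deterministic bound by a factor of at most $O(\log^2n\,\log^2(nN))$.

Some ranges remain open. We have not determined the dependence on superpolynomial $N$, or on $r$, when $\varepsilon^{-2}>m_*$, nor the cost of minimization for $n<r<Cn\log(1/\varepsilon)$. All bounds concern worst-case oracle cost: the hard function may depend on the method, and arithmetic work is not counted.

## References

[1] J. Shen, L.-P. Pang, and D. Li, "An approximate quasi-Newton bundle-type method for nonsmooth optimization," *Abstract and Applied Analysis*, vol. 2013, Article ID 697474, 2013.

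[2] R. Mifflin, D. Sun, and L. Qi, "Quasi-Newton bundle-type methods for nondifferentiable convex optimization," *SIAM Journal on Optimization*, vol. 8, no. 2, pp. 583–603, 1998.

[3] V. Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," *Mathematical Notes*, vol. 59, no. 1, pp. 69–74, 1996.

[4] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.

[5] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558, 2026.

[6] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, no. 4, pp. 451–463, 1994.

[7] E. Balkanski and Y. Singer, "Parallelization does not accelerate convex optimization: adaptivity lower bounds for non-smooth convex minimization," arXiv:1808.03880, 2018.

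[8] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Advances in Neural Information Processing Systems*, vol. 32, 2019.

[9] Y. T. Lee, A. Sidford, and S. S. Vempala, "Efficient convex optimization with membership oracles," in *Proceedings of the 31st Conference on Learning Theory*, 2018, arXiv:1706.07357.

[10] K. A. Khan and Y. Yuan, "Constructing a subgradient from directional derivatives for functions of two variables," *Journal of Nonsmooth Analysis and Optimization*, vol. 1, 2020.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, USA, 1983.

[12] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, no. 1, pp. 61–76, 1998.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, RI, USA, 2001.

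[14] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, Cambridge University Press, Cambridge, UK, 2nd edition, 2014.

[15] T. G. Kolda, R. M. Lewis, and V. Torczon, "Optimization by direct search: new perspectives on some classical and modern methods," *SIAM Review*, vol. 45, no. 3, pp. 385–482, 2003.

[16] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, no. 4, pp. 439–561, 2006.
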